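# Tight Size Bounds for Linear and Second-Order Cone Formulations of Semi-Obnoxious Facility Location with Non-Splitting Gauges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the location problem in $\mathbb R^n$, $n\ge2$, with $\overline M$ attracting and $\underline M$ repulsive facilities, whose gauges belong to a fixed finite family of polyhedral gauges. We ask for a convex program that gives the optimal value for all weights, where the weights enter only the objective. Assume that the edge directions of the dual unit balls are not contained in the union of two hyperplanes through the origin. Then the worst-case size of the smallest such linear program, and of the smallest such second-order cone program, is
$$\Theta\big(\underline M+\overline M\,\min\{\overline M,\underline M\}^{\,n-1}\big).$$
No complexity-theoretic assumption is used. For the unconstrained planar problem we determine the order of growth for every finite family of polyhedral gauges. For Euclidean distances on a bounded convex polygon, we give a configuration with 28 facilities of each kind that has no semidefinite formulation of any size.

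## 1 Introduction

A semi-obnoxious facility, such as an airport or a waste treatment plant, should be close to some sites and far from others. The usual model minimizes a weighted sum of distances to attraction points minus a weighted sum of distances to repulsion points. This objective is a difference of convex functions.

For polyhedral gauges, Wagner (2014) [21] solves the problem by two discretizations, which are linked by Toland–Singer duality. The primal algorithm inspects the $O(\overline M^{\,n})$ grid points w.r.t. attraction. The dual algorithm solves a linear program with $O(\overline M)$ inequalities for each of the $O(\underline M^{\,n})$ dual grid points w.r.t. repulsion. Each method can be turned into a single linear program whose constraints do not depend on the weights. The sizes of these programs are $O(\underline M+\overline M^{\,n})$ and $O(\overline M\,\underline M^{\,n})$.

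A large grid does not by itself force a large program. For unconstrained problems with Manhattan distances the grid may have $\overline M^{\,n}$ points, and yet linearly many inequalities suffice. One may therefore hope that auxiliary variables, or second-order cone constraints, give similar savings for other gauges.

In this paper we determine the possible savings for every fixed family of polyhedral gauges that *does not split*. This means that the edge directions of the dual unit balls are not covered by two hyperplanes through the origin. The worst-case size of the best linear or second-order cone formulation is then
$$\Theta\big(\underline M+\overline M\,\min\{\overline M,\underline M\}^{\,n-1}\big).$$
Thus, for $\overline M\le\underline M$ the primal discretization is optimal up to a constant factor. For $\underline M\le\overline M$ the size obtained from the dual discretization can be reduced by a factor of order $\underline M$, and by no more.

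The assumption holds in the plane as soon as three edge directions occur. For $n\ge3$ it holds whenever one unit ball is a simple polytope, in particular for Tchebychev distances. The result concerns the size of exact formulations, and it is not a lower bound on the running time of arbitrary algorithms.

The paper proceeds as follows. Section 2 reviews related work, Section 3 defines the model, and Section 4 collects known tools. The upper bound is proved in Section 5 and the lower bound in Section 6. Section 7 gives examples and completes the unconstrained planar case. In Section 8 we show that for Euclidean distances on a polygon even a semidefinite formulation may fail to exist. Section 9 concludes.

## 2 A Brief Literature Overview

**Location with attraction and repulsion** is treated by Drezner and Wesolowsky (1991) [7] and by Chen, Hansen, Jaumard and Tuy (1992) [6]. The elementary convex sets of Durier and Michelot (1985) [8] underlie the exact methods for polyhedral gauges by Nickel and Dudenhöffer (1997) [19] and Wagner (2014) [21]. Löhne and Wagner (2017) [18] extend the primal and the dual method to d.c. programs with a polyhedral component. These works give upper bounds.

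**Conditional lower bounds** for the related problems of zonotope containment and positivity of two-layer ReLU networks are due to Froese, Grillo, Hertrich and Stargalla (2025) [12]. They rest on complexity assumptions, let the number of directions grow, and determine the exponent of the running time up to a constant factor.

**Lower bounds on formulations** go back to Yannakakis (1991) [22], with the conic extension by Gouveia, Parrilo and Thomas (2013) [15]. Our notion of a formulation follows Chan, Lee, Raghavendra and Steurer (2016) [4]. Our proof combines a rank argument with a weighted rectangle covering argument; see Fiorini, Kaibel, Pashkovich and Theis (2013) [11] for the latter method. We know of no earlier superlinear bound on formulations of this location problem with fixed gauges.

Several **ideas** are borrowed:

- The subdivision in Proposition 5.2 is a simple cutting in the sense of Chazelle (1993) [5].
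- The second moment estimate for random dilations is in the manner of Alon and Peres (1992) [1].
- The passage to a well spread subset in Lemma 6.5 is familiar from Göös et al. (2016) [14].
- The use of the zero pattern of a second-order cone constraint is due to Fawzi (2019) [9].
- Section 8 adapts the method of Scheiderer (2018) [20].

## 3 Formulation of the Problem

Throughout, $n\ge2$. We fix a finite non-empty family $\mathfrak B$ of polytopes in $\mathbb R^n$, each containing the origin in its interior. The gauge of $B\in\mathfrak B$ is $\gamma_B(x)=\max_{y\in B^*}\langle x,y\rangle$, where $B^*$ is the dual unit ball. We also fix a convex polyhedral set $\mathcal H$ with non-empty interior. The unconstrained case $\mathcal H=\mathbb R^n$ is included. All constants, written $c$ or hidden in $O$, $\Omega$ and $\Theta$, depend only on $n$, $\mathfrak B$ and $\mathcal H$.

A *configuration* consists of $\overline M\ge1$ attraction points $\overline a^m$ and $\underline M\ge1$ repulsion points $\underline a^m$, with unit balls $\overline B_m,\underline B_m\in\mathfrak B$. The points may coincide and need not lie in $\mathcal H$. We collect the distances
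$$\overline d_m(x)=\gamma_{\overline B_m}(x-\overline a^m),\qquad \underline d_m(x)=\gamma_{\underline B_m}(x-\underline a^m)$$
in a vector $d(x)=(\overline d(x),\underline d(x))$. For weights $w=(\overline w,\underline w)\ge0$ put $\Psi_w(d)=\langle\overline w,\overline d\rangle-\langle\underline w,\underline d\rangle$. The location problem is
$$\alpha(w):=\inf_{x\in\mathcal H}\Psi_w(d(x)).\tag{P}$$

**Definition 3.1.** A *formulation* of a configuration consists of a set
$$\Phi=\{u\in\mathcal U\mid \mathcal A_i(u)\succeq0,\ i=1,\dots,s\}$$
and an affine map $\pi:\mathcal U\to\mathbb R^{\overline M+\underline M}$. Here $\mathcal U$ is a finite-dimensional affine space, and the $\mathcal A_i$ are affine maps into spaces of symmetric matrices. We require:

- (F1) For each $x\in\mathcal H$ there is $u_x\in\Phi$ with $\pi(u_x)=d(x)$.
- (F2) For each $w\ge0$ we have $\inf_{u\in\Phi}\Psi_w(\pi(u))=\alpha(w)$.

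The *size* of the formulation is $s$. It is *linear* if all matrices have order one, and a *second-order cone formulation* if all have order at most two.

Variables and equations are not counted. A second-order cone constraint of dimension $k$ can be expressed by $O(k)$ matrices of order two. We denote by $s_{\rm LP}(\overline M,\underline M)$ the least $s$ such that every configuration has a linear formulation of size at most $s$, and we define $s_{\rm SOC}(\overline M,\underline M)$ in the same way. Clearly $s_{\rm SOC}\le s_{\rm LP}$.

**Definition 3.2.** Let $q^1,\dots,q^r$ be pairwise non-parallel vectors representing all edge directions of the polytopes $B^*$, $B\in\mathfrak B$, and put $L_j(x)=\langle q^j,x\rangle$. A set $J\subseteq\{1,\dots,r\}$ is *spanning* if the $q^j$, $j\in J$, span $\mathbb R^n$. The family $\mathfrak B$ *splits* if $\{1,\dots,r\}$ is the union of two non-spanning sets.

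The full index set is always spanning. Vector configurations that do not split are called round in matroid theory [13]. We avoid this word, since round gauges are something else.

## 4 Preliminaries

In this section we state the known results used below.

**Theorem 4.1.** (Balas [2]) The closed convex hull of non-empty polyhedra, given by equations and by $s_1,\dots,s_k$ inequalities respectively, is a projection of a polyhedron given by equations and $\sum_i(s_i+1)$ inequalities.

**Theorem 4.2.** (Hoffman [16]) For a solvable finite system of linear inequalities, the distance of a point from the solution set is at most a constant times the largest violation of an inequality at that point.

**Theorem 4.3.** (Erdős–Turán, see [17, Chapter 2]) There is an absolute constant $c_{\rm ET}$ such that for all $t_1,\dots,t_m\in\mathbb R/\mathbb Z$, all arcs $I$ and all integers $k_0\ge1$,
$$\Big|\frac{\#\{a\mid t_a\in I\}}m-|I|\Big|\le c_{\rm ET}\Big(\frac1{k_0}+\sum_{k=1}^{k_0}\frac1k\Big|\frac1m\sum_{a=1}^me^{2\pi ikt_a}\Big|\Big).$$

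**Theorem 4.4.** (Finner [10]) Let each of the events $E_1,\dots,E_\nu$ be determined by a subfamily of a finite family of independent random vectors. If each vector belongs to at most $k$ of the subfamilies, then $\Pr(\bigcap_iE_i)\le\prod_i\Pr(E_i)^{1/k}$.

We call a function *valid* for a configuration if it is non-negative on $\mathcal H$ and has the form $\Psi_w(d(x))-\alpha$ with $w\ge0$ and $\alpha\in\mathbb R$. The next lemma is the usual factorization argument [15, 22]. It holds for arbitrary gauges.

**Lemma 4.5. (Factorization)** Given a formulation of size $s$, there are positive semidefinite matrices $A_0(x)=1,A_1(x),\dots,A_s(x)$, $x\in\mathcal H$, such that each valid function $F$ satisfies
$$F(x)=\sum_{i=0}^s\langle Z_i,A_i(x)\rangle\qquad(x\in\mathcal H)\tag{4.1}$$
with constant matrices $Z_i\succeq0$. The order of $A_i$ is at most that of $\mathcal A_i$. If $d$ is semialgebraic, the maps $A_i$ can be chosen semialgebraic.

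*Proof.* Take $u^\circ\in\operatorname{ri}\Phi$. Then $\ker\mathcal A_i(u^\circ)\subseteq\ker\mathcal A_i(u)$ for all $u\in\Phi$, and hence for all $u\in\operatorname{aff}\Phi$. Replace $\mathcal U$ by $\operatorname{aff}\Phi$ and restrict each $\mathcal A_i(u)$ to the range of $\mathcal A_i(u^\circ)$. This does not change $\Phi$, and it makes $u^\circ$ strictly feasible.

Let $F=\Psi_w\circ d-\alpha$ be valid. By (F2), the affine function $\Psi_w\circ\pi-\alpha$ is non-negative on $\Phi$. By strong duality it equals $Z_0+\sum_{i\ge1}\langle Z_i,\mathcal A_i(u)\rangle$ on $\mathcal U$, with all $Z_i\succeq0$. Put $A_i(x)=\mathcal A_i(u_x)$. If $d$ is semialgebraic, then $x\mapsto u_x$ can be chosen semialgebraic. □

## 5 Formulations Based on the Grids

In this section we prove the upper bound, for an arbitrary family $\mathfrak B$.

With a facility $a$ we associate the $r$ hyperplanes $L_j(x)=L_j(a)$. The walls of the normal fan of $B^*$ are orthogonal to the edges of $B^*$. Hence $\gamma_B(x-a)$ is affine on every full-dimensional convex set whose interior meets none of these hyperplanes. By a *cell* we mean a non-empty intersection of $\mathcal H$ with a closed full-dimensional cell of an arrangement of such hyperplanes. As there are only $r$ directions, each cell is given by $O(1)$ inequalities.

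The first formulation is the primal discretization of [21].

**Proposition 5.1. (Primal Formulation)** $s_{\rm LP}(\overline M,\underline M)=O(\underline M+\overline M^{\,n})$.

*Proof.* The hyperplanes of the attraction points define $O(\overline M^{\,n})$ cells. Each cell is pointed and has $O(1)$ vertices $p$ and extreme directions $v$. Introduce variables $\lambda_p,\mu_v\ge0$ for all of them, with $\sum_p\lambda_p=1$, and variables $d$ subject to
$$\overline d_m=\sum_p\lambda_p\overline d_m(p)+\sum_v\mu_v\gamma_{\overline B_m}(v),\qquad
\underline d_m\le\sum_p\lambda_p\underline d_m(p)+\sum_v\mu_v\gamma_{\underline B_m}(v).$$
For (F1), write $x=\sum\lambda_pp+\sum\mu_vv$ using one cell that contains $x$. The equations hold since $\overline d_m$ is affine on this cell. The inequalities hold since gauges are sublinear.

If $\alpha(w)=-\infty$, then (F2) follows from (F1). Otherwise $\sum_m\overline w_m\gamma_{\overline B_m}(v)\ge\sum_m\underline w_m\gamma_{\underline B_m}(v)$ for every recession direction $v$ of $\mathcal H$. Thus every feasible point has value at least $\sum_p\lambda_p\Psi_w(d(p))\ge\alpha(w)$. □

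The dual grid points w.r.t. repulsion correspond to the regions on which the repulsion term is affine, see [21, Chapter 6] and [18, Remark 24]. One Weber problem for each region gives size $O(\overline M\,\underline M^{\,n})$. A slightly finer subdivision does better.

**Proposition 5.2. (Refined Dual Formulation)** If $\underline M\le\overline M$, then $s_{\rm LP}(\overline M,\underline M)=O(\overline M\,\underline M^{\,n-1})$.

*Proof.* Let $k=\lceil\overline M/\underline M\rceil$. For each direction, keep all hyperplanes of the repulsion points and every $k$-th member of the sorted list of hyperplanes of the attraction points. This gives $O(\underline M^{\,n})$ cells. On each cell, all $\underline d_m$ and all but at most $rk$ of the $\overline d_m$ are affine.

For each cell consider the polyhedron of pairs $(x,d)$ with $x$ in the cell, where the affine distances are prescribed by equations and the others satisfy
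$$\overline d_m\ge\langle y,x-\overline a^m\rangle\qquad(y\in\operatorname{ext}\overline B_m^*).$$
It is given by $O(k)$ inequalities and contains all points $(x,d(x))$ with $x$ in the cell. The infimum of $\Psi_w$ over it is the optimal value of (P) on the cell. Theorem 4.1 yields a formulation of size $O(k\underline M^{\,n})$. □

## 6 The Lower Bound

In this section we assume that $\mathfrak B$ does not split. We number the directions and choose linear coordinates such that $L_k(x)=x_k$ for $k=1,\dots,n$.

For each of $K^n$ lattice points $p$ we construct $N$ random valid functions that are linearly independent near $p$. They force at least $N/3$ terms of (4.1) to be used near $p$. On the other hand, they have so many zeros that any one term can be used near only $O(1)$ lattice points in expectation.

### 6.1 Ridge Functions as Sums of Distances

**Lemma 6.1.** There are a polytope $C\subseteq\mathcal H$ with non-empty interior and a constant $c_1$ with the following properties.

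1. For each $j$ and $b\in\mathbb R$ there are $B\in\mathfrak B$ and $a\in\mathbb R^n$ such that, on $C$, the distance $\gamma_B(x-a)$ is an affine function plus a positive multiple of $|L_j(x)-b|$.
2. Let $\overline E,\underline E$ be finite sets of pairs $(j,b)$. There is a configuration with $|\overline E|+c_1$ attraction points and $|\underline E|+c_1$ repulsion points such that every function
$$G(x)=\langle y,x\rangle+\beta+\sum_{(j,b)\in\overline E}\overline\beta_{jb}|L_j(x)-b|-\sum_{(j,b)\in\underline E}\underline\beta_{jb}|L_j(x)-b|\tag{6.1}$$
with $\overline\beta_{jb},\underline\beta_{jb}\ge0$ and $G\ge0$ on $C$ agrees on $C$ with a valid function.

*Proof.* Take any $B\in\mathfrak B$. Let $y^1,\dots,y^{c_1}$ be the vertices of $B^*$, with normal cones $\mathcal N_k$. Since $0\in\operatorname{int}B^*$, there are $\lambda_k>0$ with $\sum_k\lambda_ky^k=0$. Choose $x^\circ\in\operatorname{int}\mathcal H$, $v^k\in\operatorname{int}\mathcal N_k$ and $\varepsilon>0$, and put
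$$a^k=x^\circ-\varepsilon v^k,\qquad \psi(x)=\sum_k\lambda_k\big(\gamma_B(x-a^k)-\langle y^k,x-a^k\rangle\big).$$
Then $\psi\ge0$, and its zero set is $C:=x^\circ+\varepsilon\bigcap_k(\mathcal N_k-v^k)$, which contains $x^\circ$ in its interior. Up to a constant, $\psi$ equals $\sum_k\lambda_k\gamma_B(x-a^k)$. Hence $C$ is bounded, and $C\subseteq\mathcal H$ for small $\varepsilon$. Theorem 4.2 gives $\psi(x)\ge c\operatorname{dist}(x,C)$.

For part 1, choose $B'\in\mathfrak B$ and an edge $[y,y']$ of its dual ball parallel to $q^j$. Let $v$ expose this edge, so that $L_j(v)=0$. Take $a'$ with $L_j(a')=b$ and put $a=a'-tv$. For large $t$ and all $x\in C$,
$$\gamma_{B'}(x-a)=\tfrac12\langle y+y',x-a\rangle+\tfrac12|\langle y-y',x-a\rangle|,$$
which has the required form.

For part 2, use one such facility for each element of $\overline E$ and of $\underline E$. Add an attracting and a repulsive facility with ball $B$ at each $a^k$. On $C$ their distances are affine with gradients $y^k$, and these gradients span $\mathbb R^n$. So $G$ agrees on $C$ with a function $\widetilde G=\Psi_w\circ d-\alpha$, where $w\ge0$. As $\widetilde G$ is Lipschitz on $\mathbb R^n$ and non-negative on $C$, the function $\widetilde G+\rho\psi$ is valid for large $\rho$. □

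Let $K,N\ge1$ be integers. The form (6.1) is preserved by translating and scaling the coordinates. We may therefore assume that
$$[0,K+1]^n\subseteq C\subseteq\{x\mid |L_j(x)|\le c_2K\text{ for all }j\}\tag{6.2}$$
with a constant $c_2$.

### 6.2 Random Labels and Test Functions

Put $\nu=4(n+1)(r+1)$. A *label* is a triple $\ell=(J,\sigma,i)$, where $J$ is non-spanning (possibly empty), $\sigma\in\{-,+\}$ and $1\le i\le\nu$. Let $\mathcal D$ be the family of all sets of exactly $n+1$ labels.

Let $\Lambda$ be the finite set of all coefficients that occur when some $L_j$ is expanded in a basis chosen from $L_1,\dots,L_r$. Note that $1\in\Lambda$. Put
$$\widehat\lambda=\max_{\lambda\in\Lambda}|\lambda|,\qquad\delta=\frac1{6r|\mathcal D|},$$
and fix $\eta>0$ with $1/\eta\in\mathbb N$ and $\eta\le\delta/(12n\widehat\lambda)$. None of these quantities depends on $K$ or $N$.

For $D\in\mathcal D$ and $\ell\in D$ let $\theta_{D,\ell}$ be independent random variables with density $1-|\theta|$ on $[-1,1]$. Write $\|t\|$ for the distance from $t$ to the nearest integer. For a label $\ell$, let $T_\ell$ be the set of all $t\in\mathbb R$ with
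$$\|\theta_{D,\ell}\,t\|\ge2\delta\qquad\text{for all }D\ni\ell,\tag{6.3}$$
$$\|\lambda\,\theta_{D,\ell'}\,t\|\le\frac\delta{2n}\qquad\text{for all }D\ni\ell,\ \ell'\in D\setminus\{\ell\},\ \lambda\in\Lambda.\tag{6.4}$$
We use $0$ as an additional symbol, which is not a label, and put $T_0=[-\eta,\eta]$. For a label $\ell$ or for $\ell=0$, let $T_\ell^+=T_\ell+[-4\eta,4\eta]$.

**Lemma 6.2. (Separation of Labels)** For every outcome, the sets $T^+_\ell$, including $T_0^+$, are pairwise disjoint. If $y\in\mathbb R^n$ satisfies $L_j(y)\in T^+_{\ell_j}$ for all $j$, then all non-zero $\ell_j$ are equal.

*Proof.* Let $\ell\in D$ and $\lambda\in\Lambda$. By the choice of $\eta$,
$$\|\theta_{D,\ell}\,t\|>\delta\ \text{ on }T_\ell^+,\qquad \|\lambda\theta_{D,\ell}\,t\|<\delta/n\ \text{ on }T^+_{\ell'}\ \text{ for }\ell'\in(D\setminus\{\ell\})\cup\{0\}.\tag{6.5}$$
Taking $\lambda=1$ gives the disjointness.

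Let $\ell=\ell_j\ne0$. We claim that $\{k\mid\ell_k\ne\ell\}$ is non-spanning. Otherwise $L_j=\sum_{a=1}^n\lambda_aL_{k_a}$ with $\lambda_a\in\Lambda$ and $\ell_{k_a}\neq\ell$. Choose $D$ containing $\ell$ and all non-zero $\ell_{k_a}$. Then (6.5) gives the contradiction
$$\delta<\|\theta_{D,\ell}L_j(y)\|\le\sum_{a=1}^n\|\lambda_a\theta_{D,\ell}L_{k_a}(y)\|<\delta.$$
If two different labels occurred, the two corresponding non-spanning sets would cover $\{1,\dots,r\}$, and $\mathfrak B$ would split. □

Let $X=\{1,\dots,K\}^n$, and fix a set $\mathcal T$ of $N$ numbers in $(0,\eta/\widehat\lambda)$. The *test points* are the elements of the sets
$$I_p=\{p+\tau e_1\mid\tau\in\mathcal T\}\subseteq C,\qquad p\in X.$$
Since $L_j(e_1)\in\Lambda$, we have $|L_j(\tau e_1)|\le\eta$ for all $j$ and all $\tau\in\mathcal T$.

For $\ell=(J,\sigma,i)$ we call $z\in X$ an *$\ell$-partner* of $p\in X$ if
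$$L_j(z-p)\in T_0\ \text{ for }j\in J,\qquad L_j(z-p)\in T_\ell\ \text{ for }j\notin J.$$

**Lemma 6.3. (Test Functions)** For every outcome, every $p\in X$ and every $\tau\in\mathcal T$ there is a function $F_{p,\tau}\ge0$ on $C$ such that, for all $\tau'\in\mathcal T$:

1. $F_{p,\tau}$ is a sum of continuous piecewise linear functions of $L_1(x),\dots,L_r(x)$. Their breakpoints lie in $\eta\mathbb Z$, except for one convex breakpoint at $x_1=p_1+\tau$.
2. $F_{p,\tau}(p+\tau'e_1)=1+(\tau'-\tau)_+$.
3. $F_{p,\tau}(z+\tau'e_1)=0$ if $z$ is a $(J,-,i)$-partner of $p$ and $\tau'\le\tau$, or if $z$ is a $(J,+,i)$-partner of $p$ and $\tau'\ge\tau$.

*Proof.* Put $\varphi_{1,0}(t)=(t-\tau)_+$ and $\varphi_{j,0}=0$ for $j>1$. We call $(J,\sigma,i)$ *admissible* for $j$ if $j\notin J$, and we call $0$ admissible for every $j$.

Let $\ell=(J,\sigma,i)$. The complement of $J$ is spanning, so $L_1=\sum_{j\notin J}\lambda_jL_j$ with $|\lambda_j|\le\widehat\lambda$. Let $\kappa=1$ if $1\in J$ and $\sigma=+$, and let $\kappa=0$ otherwise. Define
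$$\varphi_{j,\ell}(t)=-\frac{1-\kappa\tau}{r-|J|}-\kappa\lambda_jt\qquad(j\notin J).$$
Then, for all $y\in\mathbb R^n$,
$$1+\sum_{j\in J}\varphi_{j,0}(L_jy)+\sum_{j\notin J}\varphi_{j,\ell}(L_jy)=
\begin{cases}0,&1\notin J,\\ (y_1-\tau)_+,&1\in J,\ \sigma=-,\\ (\tau-y_1)_+,&1\in J,\ \sigma=+.\end{cases}\tag{6.6}$$
Moreover,
$$\varphi_{j,\ell}(t)\le-\frac{1-\eta}r+5\eta\widehat\lambda<0\le\varphi_{j,0}(t)\qquad(t\in T_0^+).\tag{6.7}$$

Let $\Gamma$ bound all $|\varphi_{j,\ell}|$, including $\ell=0$, on the bounded sets $L_j(C-p)+[-\eta,\eta]$. We define $f_j$ first at the nodes $t\in\eta\mathbb Z-L_j(p)$. If $t$ is within distance $2\eta$ of $T_\ell$ for an $\ell$ admissible for $j$, put $f_j(t)=\varphi_{j,\ell}(t)$. Such an $\ell$ is unique by Lemma 6.2. At all other nodes put $f_j(t)=r\Gamma$. Between consecutive nodes we interpolate linearly, except that $f_1=\varphi_{1,0}$ on $[0,\eta]$. This is consistent, because $0$ and $\eta$ are nodes of $f_1$ and lie in $T_0$. The function
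$$F_{p,\tau}(x)=1+\sum_{j=1}^rf_j(L_j(x-p))$$
has property 1.

Let $t\in L_j(C-p)$. Looking at the two nodes next to $t$, and using the disjointness of the sets $T_\ell^+$, we find:

- (i) $f_j(t)=\varphi_{j,\ell}(t)$ if $\ell$ is admissible and $\operatorname{dist}(t,T_\ell)\le\eta$.
- (ii) $f_j(t)\ge\varphi_{j,\ell}(t)$ if $\ell$ is admissible and $\operatorname{dist}(t,T_\ell)\le3\eta$.
- (iii) $f_j(t)=r\Gamma$ if there is no $\ell$ as in (ii).

To prove non-negativity, let $x\in C$ and $y=x-p$. If (iii) applies to some $L_j(y)$, then $F_{p,\tau}(x)\ge1+r\Gamma-(r-1)\Gamma>0$. Otherwise (ii) applies to each $j$ with some $\ell_j$. If all $\ell_j$ are $0$, then $F_{p,\tau}(x)\ge1$. If not, Lemma 6.2 shows that exactly one label $\ell=(J,\sigma,i)$ occurs. By admissibility, $\ell_j=0$ for $j\in J$. For $j\notin J$ we have $f_j(L_jy)\ge\varphi_{j,\ell}(L_jy)$, by (ii) and (6.7). Hence $F_{p,\tau}(x)$ is at least the non-negative quantity (6.6).

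Property 2 follows from (i) with $\ell=0$. For property 3 let $y=z-p+\tau'e_1$. By (i), the value in question equals (6.6). If $1\in J$, then $|z_1-p_1|\le\eta<1$, so $z_1=p_1$ and $y_1=\tau'$. Thus (6.6) vanishes in the stated cases. □

### 6.3 Zeros of the Test Functions

By a *mesh interval* we mean an interval $[k\eta,(k+1)\eta)$ with $k\in\mathbb Z$.

**Lemma 6.4.** Let $t_1,\dots,t_m\in\mathbb R$ be such that each mesh interval contains at most $\beta m$ of them, counted with multiplicity. Let $\theta$ have density $1-|\theta|$ on $[-1,1]$. With probability at least $1-c\beta$, every arc of length $4\delta$ in $\mathbb R/\mathbb Z$ contains at most $5\delta m$ of the points $\theta t_a$.

*Proof.* We have $\mathbb E\,e^{2\pi i\theta t}=(\sin(\pi t)/\pi t)^2\le\min\{1,t^{-2}\}$. Hence, for each integer $k\ge1$,
$$\mathbb E\Big|\frac1m\sum_ae^{2\pi ik\theta t_a}\Big|^2\le\frac1{m^2}\sum_{a,b}\min\{1,(t_a-t_b)^{-2}\}\le c\beta,$$
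where the last step groups the $t_b$ by mesh intervals. Apply Theorem 4.3 with $k_0=\lceil2c_{\rm ET}/\delta\rceil$. By Markov's inequality, its right-hand side exceeds $\delta$ with probability $O(\beta)$. □

Let $R\subseteq X$ carry a linear order $\preceq$. We call $p\in R$ *surrounded in $R$* if, for some $J$, $i$ and $i'$, the set $R$ contains a $(J,-,i)$-partner $z\preceq p$ and a $(J,+,i')$-partner $z'\succeq p$ of $p$.

**Lemma 6.5.** Every fixed linearly ordered set $R\subseteq X$ with $|R|\ge2$ contains a point that is surrounded in $R$ with probability at least $1-c|R|^{-2}$.

*Proof.* **Step 1: A well spread subset.** Put $\omega=|R|^{1/(r+1)}$, and start with $S=R$ and $J=\emptyset$. Suppose that, for some $j\notin J$, more than $|S|/\omega$ points of $S$ are mapped by $L_j$ into one mesh interval. Then replace $S$ by these points and add $j$ to $J$. Repeat this as long as possible.

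There are at most $r$ steps, so at the end $|S|\ge\omega>1$. For $z,z'\in S$ and $j\in J$ we have $L_j(z-z')\in T_0$. If $J$ were spanning, every coordinate of $z-z'$ would have absolute value at most $n\widehat\lambda\eta<1$, and $S$ would be a single point. So $J$ is non-spanning.

**Step 2: One label.** Let $\ell=(J,-,i)$. For $p\in S$ let $e_-(p)$ be the probability that $S$ contains no $\ell$-partner $z\preceq p$ of $p$. By symmetry it does not depend on $i$. We show that
$$\frac1{|S|}\sum_{p\in S}e_-(p)\le c\,\omega^{-1/2}.\tag{6.8}$$

Condition on all $\theta_{D,\ell'}$ with $\ell'\ne\ell$. Cut $\mathbb R/\mathbb Z$ into arcs of length $\delta/(2n)$. Classify the points $z\in S$ by the arcs containing the numbers $\lambda\theta_{D,\ell'}L_j(z)$, for all $j$ and all $D,\ell',\lambda$ as in (6.4). There are $O(1)$ classes. If $z$ and $p$ lie in one class, then every $L_j(z-p)$ satisfies (6.4).

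Let $m=\lceil|S|\omega^{-1/2}\rceil\le2|S|\omega^{-1/2}$. Mark the first $m$ points of each class, or the whole class if it is smaller. The marked points form a fraction $O(\omega^{-1/2})$ of $S$.

Let $Y$ be the set of marked points of a class with more than $m$ points. For $j\notin J$, each mesh interval contains at most $|S|/\omega\le m\omega^{-1/2}$ of the values $L_j(z)$, $z\in Y$. The variables $\theta_{D,\ell}$ are independent of the conditioning. So, with probability $1-O(\omega^{-1/2})$, the conclusion of Lemma 6.4 holds for the points $\theta_{D,\ell}L_j(z)$, $z\in Y$, simultaneously for all such $Y$, all $j\notin J$ and all $D\ni\ell$.

In this event let $p$ be unmarked, and let $Y$ belong to its class. For each pair $(j,D)$, at most $5\delta m$ points $z\in Y$ satisfy $\|\theta_{D,\ell}L_j(z-p)\|<2\delta$. As $5\delta m\,r|\mathcal D|<m$, there is $z\in Y$ such that $L_j(z-p)$ satisfies (6.3) for all $j\notin J$. This $z$ is an $\ell$-partner of $p$, and $z\preceq p$. This proves (6.8).

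**Step 3: Many labels.** Reversing the order gives (6.8) for the corresponding probabilities $e_+(p)$ of the labels $(J,+,i)$. Hence some $p\in S$ has $e_-(p)+e_+(p)=O(\omega^{-1/2})$.

The event that $p$ lacks the required $\ell$-partner is determined by the vectors $(\theta_{D,\ell'})_{\ell'\in D}$ with $D\ni\ell$. Each such vector is used by at most $n+1$ labels. By Theorem 4.4, the probability that $p$ is not surrounded is at most
$$e_-(p)^{\nu/(n+1)}+e_+(p)^{\nu/(n+1)}=O\big(\omega^{-2(r+1)}\big)=O(|R|^{-2}).\qquad\square$$

Let $U$ be a set of test points. We call $p\in X$ *exposed for $U$* if $U$ meets $I_p$ and, for some $\tau\in\mathcal T$, the function $F_{p,\tau}$ has no zero in $U$.

**Proposition 6.6. (Few Exposed Points)** There is a constant $c_3$ such that, for every fixed set $U$ of test points, the expected number of points exposed for $U$ is at most $c_3$.

*Proof.* Let $R=\{p\in X\mid U\cap I_p\ne\emptyset\}$. For each $p\in R$ choose $\tau_p\in\mathcal T$ with $p+\tau_pe_1\in U$. Order $R$ so that $\tau_p$ is non-decreasing.

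Let $p$ be surrounded, with partners $z\preceq p\preceq z'$. By Lemma 6.3, $F_{p,\tau}$ vanishes at $z+\tau_ze_1$ if $\tau\ge\tau_p$, and at $z'+\tau_{z'}e_1$ if $\tau\le\tau_p$. So $p$ is not exposed.

Apply Lemma 6.5, delete the point it provides, and repeat. A point that is surrounded in a subset of $R$ is surrounded in $R$. Hence the expected number of points that are not surrounded is at most $1+c\sum_{m\ge2}m^{-2}$. □

### 6.4 The Size of a Formulation

**Proposition 6.7.** There is a constant $c_0$ with the following property. For all $K,N\ge1$, $\overline M\ge c_0KN$ and $\underline M\ge c_0K$ there is a configuration for which the size $s$ of every second-order cone formulation satisfies
$$s+1\ge\frac{K^nN}{12c_3}.$$

*Proof.* Apply Lemma 6.1 with
$$\underline E=\{(j,b)\mid 1\le j\le r,\ b\in\eta\mathbb Z,\ |b|\le c_2K\},\qquad\overline E=\underline E\cup\{(1,k+\tau)\mid k=1,\dots,K,\ \tau\in\mathcal T\}.$$
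For a suitable $c_0$ this uses at most $c_0KN$ attraction points and $c_0K$ repulsion points. The remaining facilities are placed arbitrarily and receive weight zero.

By (6.2) and Lemma 6.3, each $F_{p,\tau}$ has the form (6.1) on $C$, for every outcome. So it agrees on $C$ with a valid function of this one configuration. Only finitely many functions arise on $C$, and we fix a representation (4.1) for each. We call $i\in\{0,\dots,s\}$ *active at $p$* if, for some $\tau$, the $i$-th term in the representation of $F_{p,\tau}$ is positive somewhere on $I_p$.

**Many indices are active at each point.** The matrix $(1+(\tau'-\tau)_+)_{\tau,\tau'\in\mathcal T}$ has rank $N$. Indeed, the row of the largest $\tau$ consists of ones, and subtracting it from the other rows gives a system in echelon form. By Lemma 6.3, its rows are the restrictions of the $F_{p,\tau}$ to $I_p$. They lie in the span of the entries of the active matrices $A_i$, regarded as functions on $I_p$. Each matrix has at most three distinct entries. Hence at least $N/3$ indices are active at $p$, for every outcome.

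**Each index is active at few points.** Fix $i$. Consider the finitely many rays $\mathbb R_{>0}A_i(x)$, where $x$ is a test point with $A_i(x)\ne0$. Select each ray with probability $1/2$, independently of the other rays and of the $\theta_{D,\ell}$. Let $U$ be the set of test points $x$ for which $A_i(x)$ lies on a selected ray.

Fix an outcome of the $\theta_{D,\ell}$ for which $i$ is active at $p$. Then there are $\tau\in\mathcal T$ and $x\in I_p$ such that the matrix $Z_i$ of $F_{p,\tau}$ satisfies $\langle Z_i,A_i(x)\rangle>0$. At every zero $x'$ of $F_{p,\tau}$ we have $\langle Z_i,A_i(x')\rangle=0$, so the range of $A_i(x')$ lies in $\ker Z_i$. This kernel has dimension at most one. Thus all non-zero matrices $A_i(x')$ lie on a single ray, which does not contain $A_i(x)$.

Therefore, with probability at least $1/4$ over the selection, $U$ contains $x$ and no zero of $F_{p,\tau}$. In that case $p$ is exposed for $U$. Applying Proposition 6.6 to each value of $U$, we see that the expected number of points at which $i$ is active is at most $4c_3$.

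Counting the active pairs $(i,p)$ in both ways gives $K^nN/3\le4c_3(s+1)$. □

**Lemma 6.8.** For every family $\mathfrak B$, splitting or not, $s_{\rm SOC}(\overline M,\underline M)\ge(\overline M+\underline M)/3$.

*Proof.* The proof of Lemma 6.1 does not use the assumption of this section. By its first part, we can choose facilities whose distances bend on $C$ along pairwise different hyperplanes that meet $\operatorname{int}C$. Then these distances and the constant $1$ are linearly independent on $\mathcal H$.

The functions $1$, $\overline d_m$ and $\rho\,\overline d_1-\underline d_m+\rho$ are valid for large $\rho$. By (4.1) they lie in a space of dimension at most $3s+1$. So $\overline M+\underline M+1\le3s+1$. □

**Theorem 6.9. (Optimal Size of Formulations)** Let $n\ge2$, let $\mathfrak B$ be a finite family of polyhedral unit balls that does not split, and let $\mathcal H\subseteq\mathbb R^n$ be a convex polyhedral set with non-empty interior. Then, uniformly in $\overline M,\underline M\ge1$, both $s_{\rm LP}(\overline M,\underline M)$ and $s_{\rm SOC}(\overline M,\underline M)$ are
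$$\Theta\big(\underline M+\overline M\,\min\{\overline M,\underline M\}^{\,n-1}\big).$$

*Proof.* The upper bound follows from Propositions 5.1 and 5.2.

Let $M=\min\{\overline M,\underline M\}$. If $M<c_0$, the lower bound follows from Lemma 6.8. Otherwise put $K=\lfloor M/c_0\rfloor$ and $N=\lfloor\overline M/(c_0K)\rfloor$. Then $K\ge M/(2c_0)$ and $KN\ge\overline M/(2c_0)$. Proposition 6.7 gives $s_{\rm SOC}+1=\Omega(\overline M M^{n-1})$. Together with Lemma 6.8 this proves the assertion. □

## 7 Examples and the Planar Case

In this section we show that the assumption of Theorem 6.9 is mild, and that in the unconstrained planar case it is also necessary.

**Corollary 7.1. (Classification in the Plane)** Let $\mathcal H=\mathbb R^2$. Then $s_{\rm LP}(\overline M,\underline M)$ and $s_{\rm SOC}(\overline M,\underline M)$ are
$$\begin{cases}\Theta(\overline M+\underline M),&\text{if }r=2,\\ \Theta\big(\underline M+\overline M\min\{\overline M,\underline M\}\big),&\text{if }r\ge3.\end{cases}$$

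*Proof.* In the plane a non-spanning set has at most one element. So Theorem 6.9 applies for $r\ge3$.

If $r=2$, all dual balls are parallelograms with sides parallel to $q^1$ and $q^2$. Hence $d(x)=d^{(1)}(L_1x)+d^{(2)}(L_2x)$, where each $d^{(k)}$ is a piecewise linear curve with at most $\overline M+\underline M$ breakpoints. The closed convex hull of such a curve is generated by its breakpoints and two directions. The Minkowski sum of the two hulls is a linear formulation of size at most $2(\overline M+\underline M+2)$. Lemma 6.8 gives the lower bound. □

**Example 7.2.** Let $\mathcal H=\mathbb R^2$ and $\overline M=\underline M=M$. With Manhattan distances alone, or Tchebychev distances alone, the optimal size is $\Theta(M)$. If the two may be mixed, then $r=4$ and the size is $\Theta(M^2)$. The triangular unit ball of [21, Example 4.18] forces size $\Theta(M^2)$ on its own.

**Proposition 7.3.** If $n\ge3$ and some $B\in\mathfrak B$ is a simple polytope, then $\mathfrak B$ does not split.

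*Proof.* Suppose that there are $u,v\ne0$ such that every edge of $B^*$ is orthogonal to $u$ or to $v$. Each facet of $B^*$ is a simplex. So any two of its vertices have the same value of $\langle u,\cdot\rangle$ or the same value of $\langle v,\cdot\rangle$.

If $\langle u,\cdot\rangle$ is not constant on the facet, then the pairs of vertices with different $u$-values form a connected graph, and $\langle v,\cdot\rangle$ is constant on the facet. Hence every facet normal of $B^*$ is parallel to $u$ or to $v$. For $n\ge3$ this contradicts the boundedness of $B^*$. □

**Example 7.4.** Let $n\ge3$ and $\overline M=\underline M=M$. For Tchebychev distances, and for every gauge whose unit ball is a simplex, the optimal size is $\Theta(M^n)$.

## 8 The Special Case of Euclidean Distances

Round gauges are proposed as a subject of further research in [21, Chapter 11]. The Euclidean Weber problem without repulsion is a second-order cone program of linear size. In this section we show that repulsion can rule out every formulation. Definition 3.1 is used unchanged, with $d(x)$ the vector of Euclidean distances.

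**Theorem 8.1. (Non-Existence of a Formulation)** Let $\mathcal H\subseteq\mathbb R^2$ be a bounded convex polygon with non-empty interior. There is a configuration with Euclidean distances and $\overline M=\underline M=28$ that has no formulation, whatever the number and the orders of the matrices.

*Proof.* **The configuration.** Write $|\cdot|$ for the Euclidean norm, and let $\zeta=x_1+ix_2$. The derivative $\partial_\zeta^a\partial_{\bar\zeta}^b|\zeta|$ is a non-zero multiple of $|\zeta|\zeta^{-a}\bar\zeta^{-b}$. So the 28 partial derivatives of $|x|$ of order at most six are linearly independent on $\mathbb R^2\setminus\{0\}$. Hence there are points $a^1,\dots,a^{28}\ne0$ such that the sixth Taylor polynomials of the functions $|x-a^m|$ at the origin form a basis of the polynomials of degree at most six. Let $V$ be the span of these functions.

By continuity and Taylor's theorem there are $\rho_0,c>0$ with the following property. For each $x^\circ$ with $|x^\circ|\le\rho_0$ and each polynomial $Q$ of degree at most six, some $F\in V$ satisfies
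$$|F(x^\circ+z)-Q(z)|\le c\,\|Q\|_\infty|z|^7\qquad\text{whenever }|x^\circ+z|\le\rho_0.\tag{8.1}$$
Here $\|Q\|_\infty$ is the largest absolute value of a coefficient.

The Motzkin polynomial is non-negative and is not a sum of squares, and the sums of squares of degree at most six form a closed cone [3, 20]. So, for small $\kappa>0$,
$$Q(z)=z_1^4z_2^2+z_1^2z_2^4-3z_1^2z_2^2+1+\kappa|z|^6$$
is not a sum of squares. For $0<\varepsilon\le1$, the polynomial $Q_\varepsilon(z)=\varepsilon^6Q(z/\varepsilon)$ satisfies $Q_\varepsilon(z)\ge\kappa|z|^6$ and $\|Q_\varepsilon\|_\infty\le\|Q\|_\infty$.

The assertion is invariant under translation and scaling. We may therefore assume that $\mathcal H$ lies in the disc of radius $\rho\le\rho_0$ about the origin, where $2\rho c\|Q\|_\infty\le\kappa$. Place an attracting and a repulsive facility at each $a^m$. For any $x^\circ\in\mathcal H$, let $F_\varepsilon\in V$ correspond to $Q_\varepsilon$ in (8.1). Then $F_\varepsilon\ge0$ on $\mathcal H$, so $F_\varepsilon$ is valid. If $x^\circ\in\operatorname{int}\mathcal H$, then
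$$\varepsilon^{-6}F_\varepsilon(x^\circ+\varepsilon z)\to Q(z)\quad(\varepsilon\to0),\qquad\text{uniformly for }|z|\le1.\tag{8.2}$$

**The contradiction.** Suppose that a formulation exists, and take semialgebraic maps $A_i$ from Lemma 4.5. The entries of the matrices $A_i(x)^{1/2}$ are semialgebraic. Hence they are all analytic near some $x^\circ\in\operatorname{int}\mathcal H$ [3]. Let $W$ be the span of their germs at $x^\circ$. Since $\langle Z,A\rangle$ is the squared Frobenius norm of $Z^{1/2}A^{1/2}$, each $F_\varepsilon$ is a sum of squares of elements of $W$.

Choose a basis $u_1,\dots,u_k$ of $W$ adapted to the order of vanishing at $x^\circ$. Then the lowest-order homogeneous parts $P_1,\dots,P_k$, of degrees $m_1,\dots,m_k$, are linearly independent. The functions $u_{a,\varepsilon}(z)=\varepsilon^{-m_a}u_a(x^\circ+\varepsilon z)$ converge to $P_a$ uniformly on the unit disc. For small $\varepsilon$ we have
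$$\varepsilon^{-6}F_\varepsilon(x^\circ+\varepsilon z)=\sum_{a,b}(G_\varepsilon)_{ab}\,u_{a,\varepsilon}(z)\,u_{b,\varepsilon}(z)\qquad\text{with }G_\varepsilon\succeq0.$$
Integrate this identity over the unit disc. The left-hand side stays bounded by (8.2). The Gram matrix of the $u_{a,\varepsilon}$ tends to the Gram matrix of the $P_a$, which is positive definite. So the matrices $G_\varepsilon$ stay bounded, and a subsequence converges to some $G\succeq0$. Then $Q=\sum_{a,b}G_{ab}P_aP_b$ is a sum of squares, a contradiction. □

## 9 Conclusion

For every fixed non-splitting family of polyhedral gauges we have determined, up to a constant factor, the worst-case size of exact linear and second-order cone formulations of (P). The primal discretization attains it when there are at least as many repulsion points as attraction points. In the opposite case a refinement of the dual discretization attains it. Second-order cone constraints do not improve the order of growth.

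Several questions remain open. For splitting families in dimension $n\ge3$ we have only the bounds of Section 5 and Lemma 6.8. We do not know whether larger semidefinite blocks help for polyhedral gauges. The proof of Theorem 8.1 uses the boundedness of $\mathcal H$, so it does not cover the unconstrained Euclidean problem.
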